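\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\OO}{\mathcal O}
\newcommand{\Od}{\mathcal O_d}
\newcommand{\Se}{\mathcal S}
\newcommand{\HH}{\mathcal H}
\newcommand{\D}{\mathsf D}
\newcommand{\M}{\mathsf M}
\newcommand{\dxt}{\,\mathrm dx\,\mathrm dt}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{\bf Stackelberg strategies with an insensitizing leader\\ for the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
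We study a hierarchic problem for the linear heat equation in which the follower solves an optimal or robust tracking problem, while the leader must make the energy in a set $\Se$ insensitive to the initial datum. This question, raised by Hern\'andez-Santamar\'ia and Peralta, leads to four forward--backward equations with one control. We work around the zero initial datum, with a source and a target that decay fast as $t\to0$. Our main result gives exact insensitizing controls acting on an arbitrarily small region \emph{disjoint} from $\Se$. It holds in every dimension $N\ge2$, in any time and for any price of the follower, provided that $\Se$ is a smooth interior set with connected complement and that the follower acts on $\Se$ and tracks the state in the whole domain. No geometric control condition is needed. We also treat general tracking and observation sets that overlap the leader's region in different ways, for an expensive follower confined to a smooth interior set with connected complement. The proofs rest on a reduction to matrix-valued quasimodes and on a plate energy that is almost conserved in imaginary time.
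\end{abstract}

\noindent\textbf{MSC2020:} 93B05; 93B07; 49J20; 49K35; 35K05

\section{Introduction}

A control system often has to meet several objectives, and its data are seldom known exactly. J.-L. Lions proposed a tool for each difficulty. In hierarchic control \cite{LionsSta}, a \emph{leader} chooses first and a \emph{follower} responds by optimizing its own cost. In insensitizing control \cite{LionsIns}, one asks that a functional of the state be stationary with respect to unknown perturbations of the data.

In the parabolic hierarchic theory the leader usually pursues a controllability objective; see \cite{AFS,AFGS} for several followers and \cite{HT,HP} for a follower facing a worst-case disturbance. At the end of \cite{HP} (Section 5, item 5), Hern\'andez-Santamar\'ia and Peralta ask whether the leader can be given an insensitizing objective instead. They observe that one component of a system of four coupled equations must then be controlled by a single force, and they leave the problem open.

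Without a follower, approximate insensitizing controls were obtained by Bodart and Fabre \cite{BF} and exact ones by de Teresa \cite{deT}, assuming that the control and observation regions intersect. For disjoint regions, the results that we know for the heat equation concern approximate insensitization \cite{MOT,KT}; see also \cite{ELP} for perturbations of the domain. Exact results with disjoint regions are available for waves, and for parabolic cascades whose equations all run in the same time direction, in dimension one or under geometric control conditions \cite{RT,ABL,AB}.

Here we answer the question of \cite{HP} positively in two families of configurations. In the first one the control and observation regions are disjoint, and both may be small balls. The follower, which seems only to complicate the system, is what makes the proof possible in that case.

\subsection{The problem and its formulation}

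Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded connected open set of class $C^\infty$. Let $T>0$, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$, and let $\omega,\OO,\Od,\Se$ be nonempty open subsets of $\Omega$. Consider
\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y=\xi+h\chi_\omega+v\chi_{\OO}+\psi&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(\cdot,0)=\varepsilon\bar y&\text{in }\Omega.
\end{cases}
\end{equation}
The source $\xi$ is given, $h$ is the leader, $v$ is the follower and $\psi$ is a disturbance. The leader knows neither $\bar y\in L^2(\Omega)$ nor $\varepsilon\in\mathbb R$.

Once $h$ is chosen, $(v,\psi)$ is the saddle point (minimum in $v$, maximum in $\psi$) of
\begin{equation}\label{cost}
J(v,\psi)=\frac12\iint_{\Od\times(0,T)}|y-y_d|^2\dxt+\frac{\ell^2}2\iint_{\OO\times(0,T)}|v|^2\dxt-\frac{\gamma^2}2\iint_Q|\psi|^2\dxt .
\end{equation}
Here $y_d\in L^2(Q)$, $\ell>0$ and $\gamma\in(\gamma_*,+\infty]$, where $\gamma_*$ is the threshold for concavity in $\psi$, defined in Section \ref{sec_saddle}. The value $\gamma=+\infty$ means that $\psi\equiv0$ and that $v$ minimizes $J$; this is the setting of the question in \cite{HP}. We write $V$ for the value of $J$ at the saddle point and, for the corresponding state,
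\[
\Psi=\frac12\iint_{\Se\times(0,T)}|y|^2\dxt .
\]
The saddle point depends on $\varepsilon\bar y$, so the reaction of the follower contributes to the sensitivity of $\Psi$. Throughout the paper, $F(t)=t^{-100}$.

\begin{definition}\label{def_ins}
We say that the problem is \emph{insensitizable} if there is $C>0$ with the following property. Whenever $e^F\xi,\ e^Fy_d\in L^2(Q)$, there exists $h\in L^2(\omega\times(0,T))$ such that
\begin{equation}\label{ins}
\frac{\partial\Psi}{\partial\varepsilon}\Big|_{\varepsilon=0}=0\quad\text{and}\quad\frac{\partial V}{\partial\varepsilon}\Big|_{\varepsilon=0}=0\qquad\forall\,\bar y\in L^2(\Omega),
\end{equation}
and $\|h\|_{L^2(\omega\times(0,T))}\le C\big(\|e^F\xi\|_{L^2(Q)}+\|e^Fy_d\|_{L^2(Q)}\big)$.
\end{definition}

Only the first identity in \eqref{ins} is requested in \cite{HP}; the second comes from the same proof. On the other hand, we take the unperturbed initial datum to be zero, as in \cite{deT}. Even without a follower, not every initial datum can be insensitized \cite{deT,TZ}.

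\subsection{Main results}

We call \emph{island} a nonempty open set $G\Subset\Omega$ of class $C^\infty$ such that $\Omega\setminus\overline G$ is connected. Our main result concerns a leader acting away from the observation region.

\begin{theorem}\label{teo1}
Assume that $\Se$ is an island, $\omega\subset\Omega\setminus\overline{\Se}$, $\Od=\Omega$ and $\gamma\in(\gamma_*,+\infty]$. The problem is insensitizable in each of the following cases:
\begin{enumerate}
\item[(i)] $\OO=\Se$ or $\OO=\Omega$, and $\ell$ is any positive number different from $\gamma$;
\item[(ii)] $\OO$ is any nonempty open subset of $\Se$, $\gamma<+\infty$, and $\ell$ is large enough (depending on $\gamma$, $T$ and the sets).
\end{enumerate}
\end{theorem}

Taking $\gamma=+\infty$ in (i), we see that an ordinary linear-quadratic regulator placed on the island $\Se$, however expensive, allows the leader to insensitize $\Psi$ exactly from any open set outside $\Se$.

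The mechanism can be seen on solutions of the adjoint system \eqref{adj} that are proportional to $e^{-\lambda t}$, with $\lambda$ large. The sensitivity $\alpha$ of the state nearly solves $(\Delta+\lambda)\alpha=0$. The leader observes a function $\varphi$ for which $(\lambda-\Delta)\varphi$ is close to $\chi_{\Se}\alpha$. This equation is coercive, and by itself it does not prevent $\varphi$ from vanishing outside $\Se$: think of an eigenfunction of the clamped plate in $\Se$. The follower, or the disturbance, adds a component $\theta$ for which $(\Delta+\lambda)\theta$ is a multiple of $\varphi$ in $\Se$. This equation is resonant with $\alpha$, so $\theta$ has to radiate out of $\Se$, where the leader detects it.

The difficulty is that $\Se$ need not meet all the rays of geometric optics. Hence $\alpha$ may be exponentially smaller in $\Se$ than elsewhere, and every error term has to be compared with norms taken on $\Se$ alone.

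The second result covers overlapping regions. The follower still acts away from $\omega$, so the four equations cannot be eliminated one after another inside $\omega$, as is done in the usual Carleman approach.

\begin{theorem}\label{teo2}
Assume that $\gamma=+\infty$, and that $\OO\subset G$ and $\omega\subset\Omega\setminus\overline G$ for some island $G$. The problem is insensitizable in each of the following cases:
\begin{enumerate}
\item[(i)] the sets $\omega\cap\Od$ and $\omega\cap\Se$ are nonempty and have different closures, and $\ell$ is large enough;
\item[(ii)] $\Od=\Se=\Omega$, $\OO=G$, and $\ell>0$ is arbitrary.
\end{enumerate}
\end{theorem}

In (i), the two intersection conditions are those of \cite{AFS} and \cite{deT}. The requirement that the intersections differ is analogous to a hypothesis of \cite{AFGS} for two followers.

We argue by contradiction in two stages. First, we show that a failure of observability produces either an unobserved solution or an almost unobserved quasimode whose ``eigenvalue'' is a matrix. This is in the spirit of resolvent tests \cite{BZ,DM} and of the compactness--uniqueness method (see \cite{Olive}), and it uses analyticity in time, as in \cite{AEWZ}. Second, we let the quasimode evolve in imaginary time, where forward and backward heat equations both become Schr\"odinger equations. Elliptic Carleman estimates show that a plate energy localized in the island is almost conserved. We then contradict this conservation by pairing two components and using the sign of the coupling, an idea borrowed from the study of hyperbolic cascades \cite{ABL,AB}.

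Section \ref{sec_red} contains the first stage and the tools for the second. Theorems \ref{teo1} and \ref{teo2} are proved in Sections \ref{sec_disj} and \ref{sec_over}. Section \ref{sec_concl} discusses the hypotheses.

\section{Reduction to a stationary problem}\label{sec_red}

Let $A=-\Delta$ with domain $D(A)=H^2(\Omega)\cap H^1_0(\Omega)$. For complex, possibly vector-valued functions, $\|\cdot\|$ and $\ip\cdot\cdot$ denote the norm and inner product of $L^2(\Omega)$, the latter being linear in its first argument. The norm of $L^2(E)$ is $\|\cdot\|_E$. We set
\[
a=\chi_{\Od},\qquad b=\ell^{-2}\chi_{\OO}-\gamma^{-2},\qquad c=\chi_{\Se}.
\]

\subsection{The saddle point and the adjoint system}\label{sec_saddle}

Let $\mathcal K$ be the operator on $L^2(Q)$ that maps $f$ to the solution of $y_t+Ay=f$, $y(0)=0$, and put $\gamma_*=\|a\mathcal K\|$. For $\gamma>\gamma_*$, the functional \eqref{cost} is strongly convex in $v$ and strongly concave in $\psi$, so it has a unique saddle point \cite[Ch.~VI]{ET}. The Euler equations give $v=-\ell^{-2}p|_{\OO}$ and $\psi=\gamma^{-2}p$, where
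\begin{equation}\label{opt}
y_t+Ay+bp=\xi+h\chi_\omega,\qquad -p_t+Ap-ay=-ay_d,\qquad y(0)=\varepsilon\bar y,\quad p(T)=0.
\end{equation}
This system is uniquely solvable in $C([0,T];L^2(\Omega))^2$ for arbitrary right-hand sides in $L^2(Q)$ and arbitrary $y(0)\in L^2(\Omega)$. Indeed, eliminating $p$ gives an equation for $ay$ with the self-adjoint operator $I+a\mathcal Kb\mathcal K^*a\ge1-\gamma_*^2/\gamma^2>0$.

Applying this twice, we obtain for all $\alpha^0,\theta^0\in L^2(\Omega)$ a unique solution $X=(\alpha,\beta,\theta,\varphi)$ of
\begin{equation}\label{adj}
\begin{cases}
\alpha_t+A\alpha=-b\beta,\qquad -\beta_t+A\beta=a\alpha,\\
\theta_t+A\theta=-b\varphi,\qquad -\varphi_t+A\varphi=a\theta+c\alpha,\\
\alpha(0)=\alpha^0,\quad\theta(0)=\theta^0,\quad\beta(T)=\varphi(T)=0.
\end{cases}
\end{equation}

\begin{proposition}\label{prop_dual}
The problem is insensitizable if there is $C>0$ such that all solutions of \eqref{adj} satisfy
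\begin{equation}\label{obs}
\sup_{0<t\le T}e^{-F(t)}\|X(t)\|\le C\|\varphi\|_{L^2(\omega\times(0,T))}.
\end{equation}
\end{proposition}

\begin{proof}
All functions are real in this proof. Let $(y,p)$ solve \eqref{opt} with $\varepsilon=0$. The derivative of the solution of \eqref{opt} with respect to $\varepsilon$ is $(\alpha,\beta)$ with $\alpha^0=\bar y$, so $\partial_\varepsilon\Psi|_{\varepsilon=0}=\iint_Qcy\alpha\dxt$. Since $J$ is stationary at the saddle point,
\[
\partial_\varepsilon V|_{\varepsilon=0}=\iint_Qa(y-y_d)\,e^{-tA}\bar y\dxt=\ip{p(0)}{\bar y}.
\]
Testing the equation of $\varphi$ with $y$ and that of $\theta$ with $p$, we find
\begin{equation}\label{dual}
\iint_Qcy\alpha\dxt+\ip{p(0)}{\theta^0}=\iint_Q\big(h\chi_\omega\varphi+\xi\varphi-ay_d\theta\big)\dxt .
\end{equation}
By \eqref{obs}, the linear form $\varphi|_{\omega\times(0,T)}\mapsto\iint_Q(ay_d\theta-\xi\varphi)\dxt$ is well defined and has norm at most $C(\|e^F\xi\|_{L^2(Q)}+\|e^Fy_d\|_{L^2(Q)})$. The Riesz theorem provides $h$, with the same bound, for which the right-hand side of \eqref{dual} vanishes for all $\alpha^0,\theta^0$. This gives \eqref{ins}.
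\end{proof}

\subsection{Obstructions to the observability inequality}

We write the differential equations in \eqref{adj} as $X_t=\HH X$. The operator $\HH$ on $L^2(\Omega)^4$, with domain $D(A)^4$, is a bounded perturbation of the self-adjoint operator $\operatorname{diag}(-A,A,-A,A)$. Hence it has compact resolvent, and $i\HH$ generates a group with $\|e^{i\sigma\HH}\|\le e^{C|\sigma|}$, uniformly for $\ell$ bounded away from zero.

\begin{lemma}\label{lem_hol}
Let $X\in C((0,T);L^2(\Omega)^4)$ be a weak solution of $X_t=\HH X$. Then $X(t+i\sigma):=e^{i\sigma\HH}X(t)$ is holomorphic in the strip $0<t<T$, and $X^{(j+1)}=\HH X^{(j)}$ for all $j\ge0$.
\end{lemma}

\begin{proof}
For $Z\in D(\HH^*)$, the function $\ip{X(t)}{e^{-i\sigma\HH^*}Z}$ is of class $C^1$ and is annihilated by $\partial_\sigma-i\partial_t$. By density and local boundedness, $X$ is holomorphic. Differentiating $\ip{X'}Z=\ip X{\HH^*Z}$ gives the last assertion, because $\HH$ is closed.
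\end{proof}

We shall work with sequences, whose index is omitted, along which a parameter $\lambda$ tends to $+\infty$. We put
\[
\tau=\lambda^{29/30}.
\]
A quantity is \emph{negligible} if it is $O(e^{-K\tau})$ for every $K>0$. We denote any such quantity by $\nu$, and we write $f\approx g$ when $\|f-g\|$ is negligible. Negligible quantities remain so after taking square roots or multiplying by $e^{C\tau}$. The positive constants $C$ and $\kappa$ never depend on the index, and all estimates are meant for large $\lambda$.

\begin{definition}\label{def_qm}
An \emph{invisible quasimode} is a sequence of numbers $\lambda\to+\infty$, integers $n\ge1$, matrices $\D\in\mathbb C^{n\times n}$ and quadruples $X=(\alpha,\beta,\theta,\varphi)$ of elements of $D(A)^n$ such that
\[
\|\D-\lambda\|=o(\lambda),\qquad\|X\|=1,\qquad(\HH+\D)X\approx0,\qquad\chi_\omega\varphi\approx0.
\]
Here matrices carry the Euclidean operator norm, $\HH$ acts on each of the $n$ coordinates separately, and $\D$ acts pointwise on the values of $\alpha,\beta,\theta,\varphi$.
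\end{definition}

\begin{proposition}\label{prop_alt}
Let $\ell_k\to\ell_\infty\in(0,+\infty]$, the other data being fixed. Assume that, for each $k$, inequality \eqref{obs} with $\ell=\ell_k$ fails for every $C$. Then at least one of the following holds.
\begin{enumerate}
\item[(A)] For $\ell=\ell_\infty$, the equation $X_t=\HH X$ has a nonzero weak solution $X\in C((0,T];L^2(\Omega)^4)$ such that $\beta(T)=\varphi(T)=0$ and $\varphi=0$ in $\omega\times(0,T)$.
\item[(B)] There is an invisible quasimode, with $\ell$ running along a subsequence of $(\ell_k)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose solutions $X_k$ of \eqref{adj} with $\sup e^{-F}\|X_k\|=1$ and $\|\varphi_k\|_{L^2(\omega\times(0,T))}\le1/k$. The supremum is attained at some $t_k\in(0,T]$, and we may assume that $t_k\to t_*$.

Suppose that $t_*>0$. The sequence $X_k$ is bounded in $L^\infty(t_0,T;L^2(\Omega)^4)$ for every $t_0>0$. We apply Duhamel's formula from $t_0$ to $\alpha_k,\theta_k$, and from $T$ to $\beta_k,\varphi_k$, which vanish there. Parabolic smoothing shows that $X_k$ is relatively compact in $C([2t_0,T];L^2(\Omega)^4)$. A diagonal limit has norm $e^{F(t_*)}$ at $t_*$ and satisfies (A).

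Suppose now that $t_*=0$. Set
\[
\lambda=-F'(t_k)=100\,t_k^{-101},\qquad\delta=t_k^2,\qquad Y(z)=e^{\lambda z-F(t_k)}X_k(t_k+z)\quad(|z|\le\delta).
\]
Then $\|Y(0)\|=1$. For real $|r|\le\delta$, Taylor's formula gives $F(t_k+r)-F(t_k)+\lambda r\le Ct_k^{-98}$. By Lemma \ref{lem_hol} and the bound on the group, there is an integer $n\asymp t_k^{-98}$ such that
\begin{equation}\label{disc}
\|Y(z)\|\le e^n\qquad\text{for }|z|\le\delta.
\end{equation}
Since $n\asymp\lambda^{98/101}$ and $98/101>29/30$, the quantity $e^{-n}$ is negligible.

Let $Z(z)\in L^2(\omega)$ be the primitive, vanishing at $0$, of the restriction to $\omega$ of the last component of $Y$. It is bounded by $e^n$ in the disc. On the real diameter it is bounded by $e^{\lambda\delta-F(t_k)}\le e^{-F(t_k)/2}$. The two-constants theorem, applied to the subharmonic function $\log\|Z\|_\omega$ in each half-disc, yields
\begin{equation}\label{small}
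\|Z(z)\|_\omega\le e^{n-\kappa F(t_k)}\le e^{-n}\qquad\text{for }|z|\le\delta/2.
\end{equation}

Put $R=e^2n/\delta\asymp t_k^{-100}=o(\lambda)$ and define
\[
X=\big(R^{-j}Y^{(j)}(0)\big)_{0\le j<n},\qquad\D=\lambda-R\,\mathsf S,
\]
where $\mathsf S(x_0,\dots,x_{n-1})=(x_1,\dots,x_{n-1},0)$. Since $Y'=(\HH+\lambda)Y$, all coordinates of $(\HH+\D)X$ vanish except the last one, which is $R^{1-n}Y^{(n)}(0)$. By \eqref{disc} and Cauchy's estimate, its norm is at most $R\,(n/(R\delta))^ne^n=Re^{-n}$. Similarly, \eqref{small} gives
\[
R^{-j}\|Z^{(j+1)}(0)\|_\omega\le R\Big(\frac{2n}{R\delta}\Big)^{j+1}e^{-n}\le Re^{-n},\qquad0\le j<n,
\]
so that $\chi_\omega\varphi\approx0$. As $\|X\|\ge1$, we obtain (B) after dividing $X$ by its norm.
\end{proof}

Given an invisible quasimode, we let it evolve in imaginary time:
\[
X(\sigma)=e^{-i\sigma\D}X,\qquad|\sigma|\le\lambda^{-1/3}.
\]
The matrices $e^{\pm i\sigma\D}$ commute with $\HH$ and $\D$, and their norms are at most $e^{|\sigma|\|\D-\lambda\|}\le e^{\lambda^{2/3}}$. Therefore, uniformly in $\sigma$, we have $e^{-\lambda^{2/3}}\le\|X(\sigma)\|\le e^{\lambda^{2/3}}$, $\chi_\omega\varphi\approx0$ and
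\begin{equation}\label{qm}
\begin{aligned}
(A-\D)\alpha&\approx-b\beta,&\qquad(A+\D)\beta&\approx a\alpha,\\
(A-\D)\theta&\approx-b\varphi,&\qquad(A+\D)\varphi&\approx a\theta+c\alpha .
\end{aligned}
\end{equation}
In particular $\|X(\sigma)\|_{H^2}\le e^{C\lambda^{2/3}}$. Since $\Re\ip{(A+\D)u}u\ge\frac\lambda2\|u\|^2$, we also have
\begin{equation}\label{back}
\|(\beta,\varphi)\|\le C\lambda^{-1}\|(\alpha,\theta)\|+\nu.
\end{equation}
Finally, if $(a,c)$ equals a constant $(a_0,c_0)$ on a ball $B'\subset\omega$, then
\begin{equation}\label{local}
\chi_B\,(a_0\theta+c_0\alpha)\approx0\qquad\text{for every ball }B\Subset B'.
\end{equation}
Indeed, let $\vartheta=a_0\theta+c_0\alpha$ and $0\le\rho\in C_c^\infty(B')$. Up to a negligible term, $\ip\vartheta{\rho\vartheta}$ equals $\ip\varphi{(A+\D^*)(\rho\vartheta)}$, which is negligible.

\subsection{Carleman and virial estimates}

We use the following classical elliptic estimate; see \cite{FI} and \cite[Ch.~3]{LLR}.

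\begin{lemma}\label{lem_car}
Let $\eta\in C^\infty(\overline\Omega)$ be constant on $\partial\Omega$, with negative outward normal derivative, and with all its critical points in an open set $\omega_0\Subset\Omega$. Let $\Phi=e^{\mu\eta}-1$ with $\mu$ large enough. Then, for all large $s$ and all $u\in D(A)$,
\begin{equation}\label{car}
\sum_{j=0}^2s^{3/2-j}\|e^{s\Phi}\nabla^ju\|\le C\|e^{s\Phi}\Delta u\|+Cs^{3/2}\|e^{s\Phi}u\|_{\omega_0}.
\end{equation}
Such a function $\eta$ exists for every nonempty $\omega_0$. For functions $u\in H^2$ supported in a fixed compact subset of $\Omega$, the estimate holds without the last term as soon as $\eta$ is smooth and $\nabla\eta\ne0$ near that set.
\end{lemma}

Summing squares, we obtain the same estimate for vector-valued functions, with constants independent of the number of coordinates.

Let $G$ be an island, let $d$ be the signed distance to $\partial G$, negative in $G$, and let $B\Subset\Omega\setminus\overline G$ be a ball.

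\begin{lemma}\label{lem_island}
There is $\Phi\in C^\infty(\overline\Omega)$, with the same sign as $d$ and with $|\Phi|\ge\kappa|d|$, such that for large $s$ and $u\in D(A)$
\begin{equation}\label{car_isl}
s^{3/2}\|e^{s\Phi}u\|+s^{1/2}\|e^{s\Phi}\nabla u\|\le C\|e^{s\Phi}\Delta u\|+Ce^{-\kappa s}\|u\|_G+e^{Cs}\|u\|_B .
\end{equation}
Moreover, consider a sequence of vector-valued functions $u$, with coordinates in $D(A)$, such that $\|u\|_{H^2}\le e^{C\lambda^{2/3}}$, $\chi_Bu\approx0$, and $|\Delta u|\le C\lambda|u|+r$ outside $G$ with $r\approx0$. Then the $H^1$ norm of $u$ in a fixed neighborhood of $\partial\Omega$ is negligible.
\end{lemma}

\begin{proof}
Take a smooth $\eta$ with the sign of $d$, equal to $d$ near $\partial G$ and to $1+\operatorname{dist}(\cdot,\partial\Omega)$ near $\partial\Omega$. After a small perturbation, it has finitely many critical points in $\Omega\setminus\overline G$. Since this set is connected, we can move them into $B$ by a diffeomorphism compactly supported in it, as in \cite{FI}. The other critical points lie in an open set $G'\Subset G$, on which $\eta\le-\kappa$. Then \eqref{car} with $\omega_0=B\cup G'$ gives \eqref{car_isl}.

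For the second assertion take $s=K\tau$. We have $\|e^{s\Phi}\Delta u\|\le C\lambda\|e^{s\Phi}u\|+\|\Delta u\|_G+\nu$, and the first term is absorbed because $\lambda=o(s^{3/2})$. Near $\partial\Omega$ we have $\Phi\ge\kappa$, so the $H^1$ norm of $u$ there is $O(e^{-\kappa K\tau+C\lambda^{2/3}})$. Since $K$ is arbitrary, it is negligible.
\end{proof}

The next lemma, a virial estimate of Rellich--Morawetz type, says that an unforced wave cannot stay away from the boundary for a time much longer than $\lambda^{-1/2}$.

\begin{lemma}\label{lem_vir}
There is $L_0>0$, depending only on $\Omega$, with the following property. Let $\lambda,\D$ be as in Definition \ref{def_qm}, and let $u\in D(A)^n$ have negligible $H^1$ norm in a fixed neighborhood of $\partial\Omega$. Then, with $L=L_0\lambda^{-1/2}$,
\[
\|u\|\le2L\max_{0\le\sigma\le L}\|(A-\D)e^{-i\sigma\D}u\|+\nu .
\]
\end{lemma}

\begin{proof}
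Multiplying by a fixed cutoff changes both sides by negligible terms, so we may assume that $u$ has compact support. Put $u(\sigma)=e^{-i\sigma\D}u$ and $g=(A-\D)u(\sigma)$. Then $u'=-iAu+ig$, and $\|u(\sigma)\|$ varies at a rate at most $\|g\|$.

Suppose that $m:=\|u(0)\|>2L\max\|g\|$. On $[0,L]$ we then have $m/2\le\|u\|\le3m/2$ and $\|g\|\le\|u\|/L$. Hence
\[
\|\nabla u\|^2=\Re\ip{\D u+g}u=(1+o(1))\lambda\|u\|^2 .
\]
Let $\Lambda=x\cdot\nabla+N/2$ and $M(\sigma)=\Im\ip{\Lambda u}u$. We have $\|\Lambda u\|\le C\sqrt\lambda\|u\|$ and $|M|\le C\sqrt\lambda\,m^2$. Since $\Lambda$ is skew-symmetric and $\Re\ip{\Lambda u}{Au}=\|\nabla u\|^2$,
\[
M'=2\|\nabla u\|^2-2\Re\ip{\Lambda u}g\ge(2-o(1)-C/L_0)\,\lambda\|u\|^2\ge\lambda m^2/4
\]
if $L_0$ is large. Integration over $[0,L]$ gives $L_0\le C$, with $C$ depending only on $\Omega$. This is false for $L_0$ large enough.
\end{proof}

\section{The case with disjoint control and observation regions}\label{sec_disj}

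In this section $a=1$ and $c=\chi_G$, where $G=\Se$. Suppose that Theorem \ref{teo1} is false. By Proposition \ref{prop_dual}, we can apply Proposition \ref{prop_alt}, with $\ell_k=\ell$ in case (i) and with some $\ell_k\to+\infty$ in case (ii). In both cases there are real constants $b_0,b_1$ such that
\begin{equation}\label{b}
b=b_0\ \text{ in }\Omega\setminus G,\qquad b\to b_1\ \text{ uniformly in }G,\qquad b_1\ne0.
\end{equation}
Namely, $b_1=\ell^{-2}-\gamma^{-2}$ in case (i) and $b_1=-\gamma^{-2}$ in case (ii). We shall exclude both (A) and (B).

\subsection{Unique continuation}\label{sec_uc}

\begin{lemma}\label{lem_fh}
Let $a=1$, and let $b,c$ be real and bounded. If $\HH$ has no eigenvector with $\varphi=0$ in $\omega$, then (A) does not hold.
\end{lemma}

\begin{proof}
Let $X$ be as in (A), and put $X_0=X(T/2)=(\alpha_0,\beta_0,\theta_0,\varphi_0)$. By Lemma \ref{lem_hol}, the last component of $e^{i\sigma\HH}X_0$ vanishes in $\omega$ for all real $\sigma$. By Laplace transform and analytic continuation, the same is true of the meromorphic function $\widehat X(\zeta)=(\zeta-\HH)^{-1}X_0$. At a pole, the leading Laurent coefficient would be an eigenvector with $\varphi=0$ in $\omega$. Hence $\widehat X$ is entire.

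Its first two components satisfy $(\zeta+A)\widehat\alpha+b\widehat\beta=\alpha_0$ and $(\zeta-A)\widehat\beta+\widehat\alpha=\beta_0$. Let $(e_j)$ be an orthonormal basis of eigenfunctions of the self-adjoint operator $A^2+b$, with eigenvalues $m_j$. Eliminating $\widehat\alpha$, we get
\[
(m_j-\zeta^2)\ip{\widehat\beta(\zeta)}{e_j}=\ip{\alpha_0}{e_j}-\ip{\beta_0}{Ae_j}-\zeta\ip{\beta_0}{e_j}.
\]
The right-hand side is affine in $\zeta$ and has two zeros, counted with multiplicity, so it vanishes identically. Thus $\beta_0=0$, $\alpha_0=0$ and $\widehat\alpha=\widehat\beta=0$. The same argument now gives $\theta_0=\varphi_0=0$. Then $X$ vanishes on a vertical line, hence everywhere, a contradiction.
\end{proof}

Let us check the hypothesis of the lemma for $\ell=\ell_\infty$, so that $b=b_1$ in $G$. Suppose that $\HH X=\zeta X$, that is,
\begin{equation}\label{eig}
(A+\zeta)\alpha=-b\beta,\quad(A-\zeta)\beta=\alpha,\quad(A+\zeta)\theta=-b\varphi,\quad(A-\zeta)\varphi=\theta+c\alpha,
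\end{equation}
and that $\varphi=0$ in $\omega$. We use the classical unique continuation property for vector-valued solutions of $|\Delta u|\le C|u|$ in a connected open set. The last equation gives $\theta=0$ in $\omega$, and so $\theta=\varphi=0$ in $\Omega\setminus\overline G$. Then $(A+\zeta)\theta=-b_1\varphi\in H^2(\Omega)$, whence $\theta\in H^4_0(G)$.

Assume that $\beta\ne0$. Since $(A^2+b)\beta=\zeta^2\beta$, the number $\zeta^2$ is real, and $P=\Delta^2-\zeta^2+b_1$ is formally self-adjoint. In $G$ we have $P\alpha=0$ and $P\theta=-b_1\alpha$. Approximating $\theta$ in $H^4(G)$ by test functions, we obtain
\begin{equation}\label{orth}
-b_1\|\alpha\|_G^2=\int_GP\theta\;\overline\alpha\,\mathrm dx=0 .
\end{equation}
Thus $\alpha=0$ in $G$, and $\beta=0$ in $G$ by the first equation. Unique continuation gives $\beta=0$ in $\Omega$, a contradiction. Hence $\alpha=\beta=0$, and unique continuation from $\omega$ gives $\theta=\varphi=0$. This excludes (A).

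\subsection{High frequencies: a model system}

The following proposition is the core of the paper. We state it in a form that also serves in Section \ref{sec_over}.

\begin{proposition}\label{prop_key}
Let $G$ be an island and $B\Subset\Omega\setminus\overline G$ a ball. Let $\lambda,\D$ be as in Definition \ref{def_qm}, and let $k_1,k_2$ be bounded sequences in $L^\infty(\Omega;\mathbb R)$ with $k_2\to1$ uniformly in $G$. There is no sequence $w,u_1,u_2\in D(A)^n$ whose images under $e^{-i\sigma\D}$ satisfy the following, uniformly for $|\sigma|\le\lambda^{-1/3}$, where $u=(u_1,u_2)$:
\begin{gather}
e^{-C\lambda^{2/3}}\le\|w\|+\|u\|\le e^{C\lambda^{2/3}},\qquad\chi_Bu\approx0,\label{H1}\\
(A+\D)u_1\approx\chi_Gw+k_1u_2,\qquad(A-\D)u_2\approx k_2u_1,\label{H2}\\
f:=(A-\D)w\ \text{ obeys }\ |f|\le C|w|+g\ \text{ for some $g\ge0$ with }\ \|g\|\le C\|w\|_G+\nu.\label{H3}
\end{gather}
\end{proposition}

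\begin{proof}
Suppose that such a sequence exists. In Steps 1--3 the value of $\sigma$ is fixed, and the estimates are uniform in $\sigma$. Let $\Phi$ be given by Lemma \ref{lem_island}. By \eqref{H3},
\begin{equation}\label{lapw}
|\Delta w|\le C\lambda|w|+g .
\end{equation}

\smallskip\noindent\textit{Step 1. A global bound.} We apply \eqref{car} to $w$, with $\omega_0\Subset G$ and $s$ a large multiple of $\lambda^{2/3}$. The term $C\lambda|w|$ is absorbed. Using \eqref{lapw} once more, we obtain
\begin{equation}\label{glob}
\|w\|_{H^2(\Omega)}\le e^{C\lambda^{2/3}}\|w\|_G+\nu .
\end{equation}

\smallskip\noindent\textit{Step 2. The function $w$ does not concentrate on $\partial G$.} We claim that
\begin{equation}\label{layer}
\|e^{-\tau|\Phi|}w\|\le C\lambda^{-1/15}\|w\|_G+\nu .
\end{equation}
Fix $d_0>0$ such that $\{|d|\le3d_0\}$ is a tubular neighborhood of $\partial G$ contained in $\Omega$. Let $s=K\lambda^{2/3}$, with $K$ to be chosen. Interior elliptic estimates on balls of radius $1/s$ and \eqref{lapw} give
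\begin{equation}\label{inter}
\|\nabla^jw\|_{\{d<-1/s\}}\le Cs^j\|w\|_G+\nu,\qquad j=1,2 .
\end{equation}
Let $\rho$ be a cutoff equal to $1$ for $-1/s\le d\le d_0$ and supported in $\{-2/s\le d\le2d_0\}$. We choose it with derivatives of order $j$ bounded by $Cs^j$ in $G$ and by $C$ outside $G$. Put $\Phi_1=e^{-\mu d}-1$, with $\mu$ as in the last part of Lemma \ref{lem_car}. Then $s\Phi_1\le C$ on the support of $\rho$, and $\Phi_1\le-\kappa$ where $d\ge d_0$. By \eqref{lapw} and \eqref{inter},
\[
\|e^{s\Phi_1}\Delta(\rho w)\|\le C\lambda\|e^{s\Phi_1}\rho w\|+Cs^2\|w\|_G+Ce^{-\kappa s}\|w\|_{H^1(\Omega)}+\nu .
\]
We insert this in the Carleman estimate for $\rho w$. We fix $K$ so large that the first term is absorbed and, by \eqref{glob}, the third is at most $\|w\|_G+\nu$. It follows that $\|e^{s\Phi_1}\nabla^2(\rho w)\|\le Cs^{5/2}\|w\|_G+\nu$. Since $\Phi_1\ge-\mu d$, this and \eqref{inter} yield
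\begin{equation}\label{hess}
\|\nabla^2w\|_{\{d<r\}}\le Ce^{\mu sr}s^{5/2}\|w\|_G+\nu,\qquad0\le r\le d_0 .
\end{equation}

For $\phi\in H^2(-d_0,d_0)$, $0<\delta\le d_0$ and $|r|<d_0$, the Sobolev inequality on $(-\delta,0)$ and Taylor's formula at $0$ give
\[
|\phi(r)|^2\le C\Big(1+\frac{|r|}\delta\Big)^3\Big(\delta^{-1}\int_{-\delta}^0|\phi|^2+\delta^3\int_{-d_0}^{|r|}|\phi''|^2\Big).
\]
We apply this to $w$ along the normals to $\partial G$, with $\delta=s^{-5/4}\asymp\lambda^{-5/6}$, so that $\delta^3s^5=\delta^{-1}$. Integrating over $\partial G$ and using \eqref{hess}, we get
\[
\int_{\{d=r\}}|w|^2\le C\delta^{-1}\Big(1+\frac{|r|}\delta\Big)^3e^{2\mu s|r|}\|w\|_G^2+\nu .
\]
We multiply by $e^{-2\kappa\tau|r|}$ and integrate in $r$. Since $s$ and $\delta^{-1}$ are $o(\tau)$, the result is at most $C(\delta\tau)^{-1}\|w\|_G^2+\nu$, and $(\delta\tau)^{-1}\asymp\lambda^{-2/15}$. The region $|d|\ge d_0$ contributes at most $e^{-2\kappa d_0\tau}\|w\|^2$, which satisfies the same bound by \eqref{glob}. This proves \eqref{layer}.

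\smallskip\noindent\textit{Step 3. The function $u$ is almost supported in $G$.} By \eqref{H2}, we have $|\Delta u|\le C\lambda|u|+\chi_G|w|+r$ with $r\approx0$. We apply \eqref{car_isl} with $s=\tau$ and absorb the term $C\lambda|u|$. Since $\Phi=-|\Phi|$ in $G$ and $\tau^{-3/2}\lambda^{-1/15}=\lambda^{-91/60}$, estimate \eqref{layer} gives
\begin{equation}\label{ext}
\|e^{\tau\Phi}u\|\le C\lambda^{-91/60}\|w\|_G+Ce^{-\kappa\tau}\|u\|+\nu .
\end{equation}
Outside $G$ the weights in \eqref{layer} and \eqref{ext} are reciprocal, so
\begin{equation}\label{cs}
\int_{\Omega\setminus G}|w||u|\le\|e^{-\tau|\Phi|}w\|\,\|e^{\tau\Phi}u\| .
\end{equation}
We test the first equation in \eqref{H2} with $w$ and move $A$ onto $w$. By \eqref{lapw}, \eqref{layer}, \eqref{ext} and \eqref{cs},
\[
\|w\|_G^2\le C\lambda\int_\Omega|w||u|+\|g\|\|u\|+\nu\le C\lambda\|w\|_G\|u\|+o(1)\|w\|_G^2+\nu .
\]
Thus $\|w\|_G\le C\lambda\|u\|+\nu$. With \eqref{glob} and \eqref{H1}, this gives $\|u\|\ge e^{-C\lambda^{2/3}}$. From now on, negligible terms can therefore be absorbed in terms containing $\|u\|$.

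In particular, \eqref{layer} and \eqref{ext} become $\|e^{-\tau|\Phi|}w\|\le C\lambda^{56/60}\|u\|$ and $\|e^{\tau\Phi}u\|\le C\lambda^{-31/60}\|u\|$. Using also \eqref{H2} and \eqref{H3}, we arrive at
\begin{gather}
\|w\|_G+\|f\|_G+\|Au_1\|\le C\lambda\|u\|,\label{in}\\
\int_{\Omega\setminus G}|w||u|\le C\lambda^{5/12}\|u\|^2,\qquad\int_{\Omega\setminus G}|f||u|\le C\lambda^{1/2}\|u\|^2.\label{out}
\end{gather}
What matters below is that $5/12<1/2$.

\smallskip\noindent\textit{Step 4. An almost conserved energy.} Differentiation in $\sigma$ is multiplication by $-i\D$. Hence
\begin{equation}\label{schr}
w'=-i(Aw-f),\qquad u_1'\approx i(Au_1-\chi_Gw-k_1u_2),\qquad u_2'\approx-i(Au_2-k_2u_1).
\end{equation}
Define
\[
q=\Re\ip w{u_1}-\|\nabla u_1\|^2,\qquad\mathcal E=q+\lambda\|u_2\|^2 .
\]
Testing the first equation in \eqref{H2} with $u_1$, we get
\begin{equation}\label{pos}
\Re\ip{\chi_Gw}{u_1}=\|\nabla u_1\|^2+\lambda\|u_1\|^2+o(\lambda)\|u\|^2 .
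\end{equation}
Together with \eqref{out}, this shows that $\mathcal E=(1+o(1))\lambda\|u\|^2$. By \eqref{schr}, up to negligible terms,
\begin{align*}
\frac{\mathrm d}{\mathrm d\sigma}\Re\ip w{u_1}&=2\Im\ip w{Au_1}-\Im\ip f{u_1}-\Im\ip w{k_1u_2},\\
\frac{\mathrm d}{\mathrm d\sigma}\|\nabla u_1\|^2&=2\Im\ip{\chi_Gw}{Au_1}+2\Im\ip{k_1u_2}{Au_1}.
\end{align*}
The leading terms cancel in $G$. Estimating the others by \eqref{in} and \eqref{out}, we find
\[
q'=2\Im\ip{(1-\chi_G)w}{Au_1}+O(\lambda)\|u\|^2 .
\]
Outside $G$ we have $|Au_1|\le C\lambda|u|+r$ with $r\approx0$. Thus $|q'|\le C\lambda^{17/12}\|u\|^2$ by \eqref{out}. Since the derivative of $\|u_2\|^2$ is $O(\|u\|^2)$, we conclude that $|\mathcal E'|\le C\lambda^{5/12}\mathcal E$. By Gronwall's lemma, with $m=\|u(0)\|>0$,
\begin{equation}\label{cons}
\kappa m\le\|u(\sigma)\|\le Cm\qquad\text{for }0\le\sigma\le2\lambda^{-5/12}.
\end{equation}

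\smallskip\noindent\textit{Step 5. The resonance.} Let $0\le\sigma\le\lambda^{-5/12}$. By Lemma \ref{lem_island}, $u(\sigma)$ has negligible $H^1$ norm near $\partial\Omega$. Lemma \ref{lem_vir} applied to $u_2(\sigma)$, with \eqref{H2} and \eqref{cons}, gives $\|u_2\|\le C\lambda^{-1/2}m$. Hence $\|u_1\|\ge\kappa m$ and, by \eqref{in} and \eqref{out},
\begin{equation}\label{bdd}
|\ip{u_2}w|+|\ip{u_2}f|\le C\lambda^{1/2}m^2 .
\end{equation}
On the other hand, $u_2$ and $w$ solve Schr\"odinger equations with the same sign. By \eqref{schr},
\[
\frac{\mathrm d}{\mathrm d\sigma}\Im\ip{u_2}w=\Re\ip{k_2u_1}w-\Re\ip{u_2}f+O(\nu).
\]
Since $k_2\to1$ in $G$, estimates \eqref{in} and \eqref{out} show that $\Re\ip{k_2u_1}w=\Re\ip{\chi_Gw}{u_1}+o(\lambda)m^2$. By \eqref{pos} and \eqref{bdd}, the derivative is therefore at least $\kappa\lambda m^2$. Integrating over $[0,\lambda^{-5/12}]$ and using \eqref{bdd} at the endpoints, we obtain
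\[
\kappa\lambda^{7/12}m^2\le C\lambda^{1/2}m^2 .
\]
This is impossible as $\lambda\to+\infty$.
\end{proof}

\subsection{End of the proof of Theorem \ref{teo1}}\label{sec_end}

Suppose that (B) holds, fix a ball $B\Subset\omega$, and set
\[
w=\alpha,\qquad u_1=\varphi,\qquad u_2=-\theta/b_1,\qquad k_1=-b_1,\qquad k_2=b/b_1 .
\]
Then \eqref{H1} follows from \eqref{back} and \eqref{local}, and \eqref{H2} follows from \eqref{qm}. Since $f\approx-b\beta$, condition \eqref{H3} requires a bound on $\beta$ by \emph{local} values of $\alpha$, which \eqref{back} does not provide.

Define $\M=\D(1-b_0\D^{-2})^{1/2}$ by the binomial series. This matrix commutes with $\D$ and satisfies $\M^2=\D^2-b_0$ and $\|\M-\lambda\|=o(\lambda)$. Put
\[
\widetilde\beta=\alpha-(\D+\M)\beta .
\]
By the first line of \eqref{qm}, with $a=1$,
\[
(A+\M)\widetilde\beta\approx(\D+\M)\alpha-b\beta-(\D+\M)\big(\alpha+(\M-\D)\beta\big)=-(b-b_0)\beta .
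\]
By \eqref{b}, the right-hand side is supported in $G$. Since $A+\M$ is coercive,
\begin{equation}\label{tilde}
\|\widetilde\beta\|\le C\lambda^{-1}\|\beta\|_G+\nu .
\end{equation}
The definition of $\widetilde\beta$ gives $|\beta|\le\lambda^{-1}(|\alpha|+|\widetilde\beta|)$ pointwise. Taking norms on $G$ and using \eqref{tilde}, we get $\|\beta\|_G+\|\widetilde\beta\|\le C\|\alpha\|_G+\nu$. The same pointwise inequality now yields \eqref{H3}.

This contradicts Proposition \ref{prop_key}. Both (A) and (B) are excluded, and Theorem \ref{teo1} is proved.\hfill$\square$

\section{The case with overlapping control and observation regions}\label{sec_over}

We now prove Theorem \ref{teo2}. Here $b=\ell^{-2}\chi_{\OO}$ vanishes outside $G$. As before, it suffices to exclude (A) and (B), with $\ell_k\to+\infty$ in case (i) and $\ell_k=\ell$ in case (ii).

\subsection{General tracking and observation sets}

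Assume (i). One of the sets $\omega\cap\Od$, $\omega\cap\Se$ contains a ball $B_1$ disjoint from the other. The other contains a ball $B_2$ on which both $a$ and $c$ are constant. The values $(a_j,c_j)$ of $(a,c)$ on $B_j$, $j=1,2$, are linearly independent. Thus $\alpha$ and $\theta$ are linear combinations of the functions $\vartheta_j=a_j\theta+c_j\alpha$.

In (A) we have $b=0$. Each $\vartheta_j$ solves the heat equation in $Q$ and vanishes in $B_j\times(0,T)$, so it vanishes identically. Hence $\alpha=\theta=0$, and the final conditions give $\beta=\varphi=0$. This excludes (A).

In (B), each $\vartheta_j$ is negligible on a ball by \eqref{local}, and $(A-\D)\vartheta_j$ is negligible outside $G$. By Lemma \ref{lem_island}, the pair $Z=(\alpha,\theta)$ has negligible $H^1$ norm near $\partial\Omega$. Moreover, \eqref{qm} and \eqref{back} give
\[
\|Z(0)\|\to1,\qquad\|(A-\D)Z(\sigma)\|\le C\lambda^{-1}\|Z(\sigma)\|+\nu .
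\]
As $Z'=-iAZ+i(A-\D)Z$, it follows that $\|Z(\sigma)\|\le2$ for $|\sigma|\le\lambda^{-1/3}$. Lemma \ref{lem_vir} then gives $\|Z(0)\|\le C\lambda^{-3/2}$, a contradiction.

\subsection{Insensitizing the total energy}

Assume (ii), so that $a=c=1$ and \eqref{b} holds with $b_0=0$ and $b_1=\ell^{-2}$. The leader now sees $\theta$ and $\alpha$ only through their sum $\vartheta=\theta+\alpha$.

To exclude (A) we use Lemma \ref{lem_fh}. Let $X$ solve \eqref{eig} with $\varphi=0$ in $\omega$. Then
\[
(A-\zeta)\varphi=\vartheta,\qquad(A+\zeta)\vartheta=-b_1\chi_G(\varphi+\beta).
\]
Therefore $\varphi$ and $\vartheta$ vanish in $\omega$, and hence in $\Omega\setminus\overline G$. Consequently $\varphi\in H^4_0(G)$. With $P$ as in Section \ref{sec_uc}, we have $P\varphi=-b_1\beta$ and $P\beta=0$ in $G$. If $\beta\ne0$, then $\zeta^2$ is real, and the computation \eqref{orth} with $(\varphi,\beta)$ in place of $(\theta,\alpha)$ gives $\beta=0$ in $G$. Then $\alpha=0$ in $G$, and unique continuation gives a contradiction. So $\alpha=\beta=0$, and then $\theta=\varphi=0$ by unique continuation from $\omega$.

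To exclude (B), fix a ball $B\Subset\omega$ and set
\[
w=-b_1\beta,\qquad u_1=\vartheta-2\D\varphi,\qquad u_2=\varphi,\qquad k_1=-b,\qquad k_2=1 .
\]
By \eqref{qm} we have $(A-\D)u_2\approx u_1$ and
\[
(A+\D)u_1\approx(A-\D)\vartheta\approx\chi_Gw-bu_2,
\]
which is \eqref{H2}. Estimate \eqref{tilde} remains valid, now with $\M=\D$ and $\widetilde\beta=\alpha-2\D\beta\approx(A-\D)\beta$. It gives $\|f\|\le C\|w\|_G+\nu$, hence \eqref{H3}. Finally, $\alpha=2\D\beta+\widetilde\beta$ and $\theta=u_1+2\D u_2-\alpha$, so $\|X\|\le C\lambda(\|w\|+\|u\|)+\nu$. Together with \eqref{local}, this gives \eqref{H1}. We have again contradicted Proposition \ref{prop_key}, and Theorem \ref{teo2} is proved.\hfill$\square$

\section{Concluding remarks}\label{sec_concl}

We close by indicating where the hypotheses enter and what is left open.

\begin{enumerate}
\item \textit{The role of the follower.} The condition $b_1\ne0$ is used in \eqref{orth} and in the resonance of Step 5. It fails when there is neither follower nor disturbance, and also when $\ell=\gamma$ in Theorem \ref{teo1}(i), since the two then cancel on $\Se$. Accordingly, Theorem \ref{teo1} makes no claim about the classical insensitizing problem with disjoint regions.

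\item \textit{On the sets $\OO$ and $\Od$ in Theorem \ref{teo1}.} At high frequency, we use that $a$ and $b$ are constant outside $\Se$ to obtain \eqref{tilde}. A variation of these coefficients away from $\Se$ sends an exponentially small term into $\Se$, which could compete with $\alpha|_{\Se}$. We do not know whether $\omega\cap\Od\ne\emptyset$ and $\OO\cap\Se\ne\emptyset$ suffice in general.

\item \textit{The data and the cost.} The exponent $100$ in $F$ was chosen for convenience. Since the argument is by contradiction, it gives no explicit value for the constant in \eqref{obs} or for the thresholds on $\ell$.

\item \textit{Nonlinear problems and boundary followers.} Lemma \ref{lem_hol} requires time-independent coefficients and a bounded coupling. Semilinear equations, and followers acting on the boundary as in \cite{HP}, are therefore not covered.
\end{enumerate}

\end{document}
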